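# Sampling Order Statistics in Constant Time with Optimal Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of auctions, redundant systems and rare events consume many independent copies of $X_{(k,n)}$, the $k$th smallest of $n$ independent random variables. We show that an exact copy can be drawn in $O(1)$ expected time after $O(n\log^* n)$ expected preprocessing. The variables may have different, arbitrary continuous laws, accessed through their CDFs and truncated samplers. For i.i.d. variables the preprocessing is $O(\log n)$. The previous bucketing method takes logarithmic time per sample and builds tables of polynomial size.

The factor $\log^* n$ is necessary. For every $k$, the worst-case expected time needed to draw $M$ independent copies is
$$\Theta\big(M+n(1+\log^* n-\log^*\lceil n/M\rceil)\big).$$
The lower bound also holds for approximate samplers with access to densities and inverse CDFs. The main tool for the upper bound is a bounded, nonnegative, unbiased estimator of a Poisson-binomial probability that inspects $O(1)$ of the $n$ variables on average.

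## 1 Introduction

The failure time of a redundant system and the clearing price of a multi-unit auction are both order statistics. The components or bidders usually have different distributions, and a Monte Carlo study needs many independent replications. Generating all of $X_1,\dots,X_n$ costs $\Theta(n)$ per replication. We ask how far preprocessing can reduce this cost, and how much preprocessing is needed.

The paper *Efficiently Sampling Order Statistics* [1] gives a sublinear method. It cuts the line into $m$ buckets, uses tables to sample the bucket containing $X_{(k,n)}$ and the number $n_T$ of variables in it, and solves the smaller problem inside that bucket. Its Theorems 4.2 and 4.3 give a lookup cost of $O(\log m+\log\frac nm)$ and $\mathbb E(n_T)=O(n/m)$. With truncated samplers and $m=n$, a sample costs $O(\log n)$.

### 1.1 Our Contributions

We give an exact constant-time sampler (Theorem 3.1), and we determine the worst-case complexity of the problem up to a constant factor (Theorem 3.2). Table 1 compares the costs. We also replace the bound $\mathbb E(n_T)=O(n/m)$ by the true order $1+\sqrt{\min(k,n-k+1)}/m$, valid once $m\ge C\log^*n$ (Theorem 4.1).

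| Variables | Method | Preprocessing | Time per sample |
|---|---|---|---|
| i.i.d. | [1], with $m=n$ | $O(n^2k)$ | $O(\log n)$ |
| i.i.d. | Theorem 3.1 | $O(\log n)$ | $O(1)$ |
| heterogeneous | [1, §5.3] | tables with $mnk$ entries | $O(\log m+\mathbb E(n_T)\log n)$ |
| heterogeneous | Theorem 3.1 | $O(n\log^*n)$, optimal | $O(1)$ |

*Table 1: Expected costs when a CDF value and a truncated draw each cost one unit.*

Section 2 reviews earlier work, and Section 3 states the model and the main theorems. Section 4 constructs the buckets, Section 5 samples within them, and Section 6 concludes. Deferred proofs are in the appendix.

## 2 Related Work

For i.i.d. variables with a known inverse CDF, transforming a beta variate takes constant time [2]. Devroye [2] samples the maximum in $O(\log n)$ time without inversion. Hörmann and Derflinger [3] give fast rejection samplers for all ranks when the density has a concavity property. For heterogeneous variables, Morrison and Pinkney [4] sample truncated order statistics, applying all $n$ inverse CDFs for each draw.

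The closest work is [1], from which we take the division into a discrete choice of bucket and a continuous problem within it. In the i.i.d. case, its logarithmic lookup cost could be removed by using alias tables [5], but its polynomial initialization would remain. The main difficulty is the heterogeneous case, where even one value of the target density depends on all $n$ laws. We know of no earlier constant-time sampler with near-linear preprocessing for that case, and of no superlinear lower bound.

Several of our tools are known. Devroye [6] combines local limit approximations with rejection to generate i.i.d. sums in constant time. We use the saddle-point method [7] and exponential tilting, which [8] applies to Poisson-binomial tails. Generating sparse random subsets from a Poisson number of indices appears in [9]. Bringmann and Panagiotou [10] prove optimal preprocessing trade-offs for subset sampling. Poisson constructions of exponential coins and unbiased products appear in exact diffusion simulation [11]. Simulating analytic functions of an unknown mean is a theme of the Bernoulli factory literature [12]. Our addition is an estimator whose range and cost are bounded uniformly in $n$, $k$ and the laws.

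## 3 Overview

Let $n\ge2$, and let $X_1,\dots,X_n$ be independent with continuous CDFs $F_1,\dots,F_n$. The input lists $d$ laws with their multiplicities, so $d=1$ is the i.i.d. case and $d=n$ is the general case. Two oracle operations have unit cost:

- evaluating $F_i(x)$;
- drawing from $F_i$ conditioned on an interval of positive probability.

These are the operations of the direct sampling paradigm with a conditional sampler in [1]. Access to $F_i$ and $F_i^{-1}$ provides both.

We use a real RAM with uniform variates, the floor function and the elementary functions. An alias table on $d$ weights takes $O(d)$ time to build and $O(1)$ time per draw [5]. For weights on $[n]$ that depend only on the law of $X_i$, we draw a law and then a uniform copy of it. Logarithms are natural, and $\log^*y$ is the number of logarithms needed to bring $y$ to at most 1. All implied constants are absolute.

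**Theorem 3.1.** *For every $k\in[n]$, a structure of $O(d\log^*n)$ words can be built in expected time*
$$O(\min\{n\log^*n,\ d\log n\}).$$
*For every outcome of this preprocessing, successive calls return independent exact samples of $X_{(k,n)}$, each in $O(1)$ expected time. The calls evaluate no CDF.*

**Theorem 3.2.** *For every $k\in[n]$ and $M\ge1$, the optimal worst-case expected time for producing $M$ independent samples of $X_{(k,n)}$, preprocessing included, is*
$$\Theta\big(M+n(1+\log^*n-\log^*\lceil n/M\rceil)\big).$$
*The lower bound holds even if densities and inverse CDFs have unit cost and the joint law of the outputs may have total variation error $1/4$.*

Taking $M=n$ shows that constant time per sample requires $\Omega(n\log^*n)$ preprocessing for heterogeneous inputs.

### 3.1 Solution Overview

We never compute the probability that $X_{(k,n)}$ lies in a given bucket. Each bucket $B$ instead has a known weight $w_B$ and a randomized *trial*, which either fails or returns a point. We require that, for all Borel sets $A$,
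$$w_B\,\mathbb P(\text{the trial returns a point of }A)=\mathbb P(X_{(k,n)}\in A\cap B).\tag{1}$$

**Algorithm 1** Sampler for the $k$th order statistic

**Require:** buckets partitioning $\mathbb R$, with weights and trials satisfying (1).
**Ensure:** an exact sample of $X_{(k,n)}$.

1. Draw $B$ with probability proportional to $w_B$.
2. Run the trial of $B$. Return its point if it succeeds, and otherwise go to step 1.

By (1), a round succeeds with probability $1/\sum_Bw_B$, and its output given success has the required law. Let $c_B$ be the expected cost of a round that selects $B$. By Wald's identity, the expected total cost is
$$\sum_Bw_Bc_B.\tag{2}$$
A bucket of very small weight can therefore afford an expensive trial. This lets the bucket widths grow as a tower of exponentials.

## 4 Discrete Sampler

We first describe the scale on which buckets are measured.

**Definition 1.** *Let $N(x)=\sum_i1_{X_i\le x}$. Its mean and variance are*
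$$\mu(x)=\sum_iF_i(x),\qquad V(x)=\sum_iF_i(x)(1-F_i(x)).$$
*For $B=(a,b]$, write $F_i(B)=F_i(b)-F_i(a)$ and $\mu(B)=\mu(b)-\mu(a)$. A* pooled draw *from $B$ selects $i$ with probability $F_i(B)/\mu(B)$ and then draws from $F_i$ conditioned on $B$.*

Each $F_i$ is nondecreasing and $p(1-p)$ is 1-Lipschitz on $[0,1]$, so
$$|V(x)-V(y)|\le|\mu(x)-\mu(y)|.\tag{3}$$

The next result shows that generating every variable in the selected bucket cannot take constant time with few buckets.

**Theorem 4.1.** *Suppose the variables are i.i.d., and put $s=\sqrt{\min(k,n-k+1)}$. Every partition into $m$ intervals has $\mathbb E(n_T)\ge1+cs/m$. If $m\ge C\log^*n$, some partition has $\mathbb E(n_T)\le1+Cs/m$. Here $c,C>0$ are absolute constants.*

### 4.1 Discrete Problem Solution

Let $L_*\ge10^4$ be an absolute constant, to be fixed in the proof of Theorem 5.2. Choose a parameter $L_1\ge L_*$ and put $L_{j+1}=e^{L_j/200}$.

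**Definition 2.** *A* tower bucketing *has an anchor $x_0\in\mathbb R$ satisfying $|\mu(x_0)-k|\le31\sigma$, where $\sigma=\sqrt{1+V(x_0)}$. Put*
$$u(x)=\frac{\mu(x)-k}{\sigma}.$$
*For each sign there are thresholds $x_{\pm1},x_{\pm2},\dots$, chosen as follows. While $k\pm\lceil L_j\sigma\rceil\in[n]$, the threshold $x_{\pm j}$ is a real number with $\pm u(x_{\pm j})\in[L_j/2,2L_j]$. At the first $j$ for which this rank is outside $[n]$, we set $x_{\pm j}=\pm\infty$ and stop.*

*The bucket of level 0 is $(x_{-1},x_1]$. The buckets of level $j\ge1$ are $(x_j,x_{j+1}]$ and $(x_{-j-1},x_{-j}]$, where defined. Buckets with $\mu(B)=0$ are discarded.*

The thresholds are increasing, and the bucket of level 0 contains $x_0$. From (3) and $\sigma\ge1$,
$$1+V(x)\le\sigma^2(32+|u(x)|).\tag{4}$$
On a bucket of level $j$, including its possibly infinite endpoints,
$$|u|\le2L_{j+1},\quad\text{and if }j\ge1\text{ then }u\text{ has constant sign and }|u|\ge L_j/2.\tag{5}$$
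Since $L_{j+2}\ge e^{L_j}$, the number of buckets is
$$m=O\big(1+\max\{0,\log^*n-\log^*L_1\}\big).\tag{6}$$

### 4.2 Cost of Computing a Bucketing

**Theorem 4.2.** *A tower bucketing can be found in expected time $O(\min\{nm,\ d\log n\})$ by an algorithm whose output is always valid.*

## 5 Continuous Problem

Call a bucket of level $j$ a *core bucket* if $L_{j+1}\le\sigma^{1/4}$, and an *outer bucket* otherwise. If core buckets exist, their union $\mathcal C$ is an interval containing $x_0$, on which $|u|\le2\sigma^{1/4}$. In that case $\sigma\ge L_*^4$.

### 5.1 Outer Buckets

For an outer bucket $B=(a,b]$, label each $X_i$ *left*, *inside* or *right* according to its position relative to $B$. Define
$$R=\begin{cases}k-N(a)&\text{if }B\text{ lies to the right of level 0},\\ N(b)-k&\text{if }B\text{ lies to the left of level 0},\\ 0&\text{if }B\text{ has level 0}.\end{cases}$$
Then $R\ge0$ whenever $X_{(k,n)}\in B$. Put $\tau=1/(2\sigma)$ and $w_B=\mathbb E e^{\tau R}$. Let $\mathbb Q$ be the law of the labels reweighted by $e^{\tau R}/w_B$.

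**Algorithm 2** Trial for an outer bucket

1. Draw the labels from $\mathbb Q$. Fail unless $N(a)<k\le N(b)$.
2. For each index $i$ labelled inside, draw from $F_i$ conditioned on $B$.
3. With probability $e^{-\tau R}$, return the $(k-N(a))$th smallest of these values. Otherwise fail.

**Theorem 5.1.** *Algorithm 2 satisfies (1). After $O(d)$ preparation, it has $c_B=O(L_{j+1}^{18})$ at level $j$. Moreover, $w_B=1$ at level 0, and $w_B\le e^{8-L_j/8}$ at level $j\ge1$.*

### 5.2 Core Buckets

Splitting according to the index $I$ that supplies the order statistic gives
$$\mathbb P(X_{(k,n)}\in A)=\sum_{I=1}^n\int_Ag_I(x)\,dF_I(x),\qquad g_I(x)=\mathbb P\Big(1+\sum_{i\ne I}1_{X_i\le x}=k\Big).\tag{7}$$
Let $\phi$ be the standard normal density, and define $\rho_I(x)$ by
$$g_I(x)=\sigma^{-1}\phi(u(x))\,\rho_I(x).$$
Both $u(x)$ and $\rho_I(x)$ depend on all $n$ laws, so we cannot afford to evaluate them. For rejection sampling, bounded nonnegative unbiased estimates are enough.

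**Theorem 5.2.** *After $O(d)$ preparation, given $I\in[n]$ and $x\in\mathcal C$, one can generate in $O(1)$ expected time a random variable $\hat\rho\in[0,2]$ with mean $\rho_I(x)$.*

For a core bucket $B=(a,b]$, put
$$\beta=\min\{u(a)^2,\ u(a)u(b),\ u(b)^2\},\qquad w_B=\frac{2\mu(B)}{\sigma\sqrt{2\pi}}\,e^{-\beta/2}.$$

**Algorithm 3** Trial for a core bucket

1. Make a pooled draw from $B$, obtaining an index $I$ and a point $x$.
2. Continue with probability $e^{-(u(x)^2-\beta)/2}$. Otherwise fail.
3. Generate $\hat\rho$. Return $x$ with probability $\hat\rho/2$, and otherwise fail.

**Theorem 5.3.** *Algorithm 3 satisfies (1). After $O(d)$ preparation, it has $c_B=O(L_{j+1}^2)$ at level $j$. Moreover, $w_B=O(L_1e^{2L_1^2})$ at level 0, and $w_B=O(L_{j+1}e^{-L_j^2/8})$ at level $j\ge1$.*

### 5.3 Balancing with the Discrete Sampler

Since $L_{j+1}=e^{L_j/200}$, Theorems 5.1 and 5.3 bound the cost (2) by a constant times
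$$L_1^{18}+L_1^3e^{2L_1^2}+\sum_{j\ge1}\Big(e^{0.09L_j-L_j/8}+e^{0.015L_j-L_j^2/8}\Big)=O(e^{3L_1^2}).$$
The tables take $O(dm)$ time and space. The trials use only CDF values stored at the anchor and the thresholds. Taking $L_1=L_*$ and applying (6) and Theorem 4.2 proves Theorem 3.1.

To produce $M$ samples, put $t=\lceil n/M\rceil$ and $L_1=\max\{L_*,\sqrt{(\log t)/3}\}$. Each sample costs $O(t)$, and $m=O(1+\log^*n-\log^*t)$. Since $Mt\le M+n$, the total cost $O(nm+Mt)$ is the upper bound of Theorem 3.2. The lower bound is proved in Section 7.3.

## 6 Conclusion

Given CDFs and truncated samplers, any order statistic of independent variables can be sampled exactly in constant expected time. The worst-case preprocessing needed for this is $\Theta(n\log^*n)$, at every rank. The same feature drives both bounds: a region that is reached exponentially rarely may be exponentially wide, and each such region requires its own pass over the input.

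## 7 Appendix

### 7.1 Discrete Problem

**Proof of Theorem 4.1.** By the probability integral transform and reflection, assume that the variables are uniform on $[0,1]$ and $k\le(n+1)/2$. Then $s=\sqrt k$ and $k<n$. Let $a(x)$ and $b(x)$ be the endpoints of the bucket containing $x$. As in [1, proof of Theorem 4.4],
$$\mathbb E(n_T-1\mid X_{(k,n)}=x)=(k-1)\frac{x-a(x)}x+(n-k)\frac{b(x)-x}{1-x}.$$
Integrating against the $\mathrm{Beta}(k,n-k+1)$ density gives
$$\mathbb E(n_T)-1=n\,\mathbb E[Y-a(Y)]+n\,\mathbb E[b(Y')-Y'],$$
where $Y\sim\mathrm{Beta}(k-1,n-k+1)$ and $Y'\sim\mathrm{Beta}(k,n-k)$. The first term is absent when $k=1$.

Both laws are log-concave, with mean within $1/n$ of $k/n$ and standard deviation at most $s/n$. The standard deviation $s'$ of $Y'$ is $\Theta(s/n)$. A log-concave variable $Z$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb P(|Z|>t)\le e^{1-t}$ [13, §5].

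The density bound gives $\mathbb P(b(Y')-Y'\le s'/(2m))\le1/2$. Hence $\mathbb E(n_T)-1\ge ns'/(4m)$, which is the lower bound.

For the upper bound, take $L_1=L_*$ and cut $[0,1]$ at the points $k/n\pm L_js/n$ that it contains. This gives $O(\log^*n)$ intervals. An interval of level $j$ has length at most $2L_{j+1}s/n$. If $j\ge1$, it has probability at most $e^{2-L_j}$ under each beta law. Divide it into $\lceil2^{-j}m/8\rceil$ equal buckets. This uses at most $3m/8+O(\log^*n)\le m$ buckets, and further cuts cannot increase $n_T$. Thus
$$\mathbb E(n_T)-1=O\Big(\frac sm\Big(L_1+\sum_{j\ge1}2^jL_{j+1}e^{-L_j}\Big)\Big)=O(s/m).\qquad\square$$

**Proof of Theorem 4.2.** We give two methods and use the one with the smaller bound.

*Selection.* For any $r\in[n]$, we first show how to find in $O(n)$ expected time a point $x$ with
$$|\mu(x)-r|\le31\sqrt{1+V(x)}.\tag{8}$$
Draw all the variables, find $x=X_{(r,n)}$ by linear-time selection, test (8), and repeat if necessary.

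For the analysis, choose $y$ with $\mu(y)=r-\frac12$ and put $s=\sqrt{1+V(y)}$. If $\mu(x)>\mu(y)+5s$, then $N(y')\le r-1$ at a fixed point $y'$ with $\mu(y')=\mu(y)+5s$. By (3) and Chebyshev's inequality, this has probability at most $(s^2+5s)/(25s^2)\le6/25$. The other tail has the same bound.

So with probability at least $13/25$ we have $|\mu(x)-\mu(y)|\le5s$. In that case (3) gives $s^2\le1+V(x)+5s$. Hence $s\le6\sqrt{1+V(x)}$, and (8) holds.

Taking $r=k$ gives the anchor. For $r=k\pm\lceil L_j\sigma\rceil$, inequalities (4) and (8) show that $\Delta=|u(x)\mp L_j|$ satisfies
$$\Delta\le1+31\sqrt{32+L_j+\Delta}.$$
If $\Delta\ge L_j/2\ge5000$, this gives $\Delta\le1+62\sqrt\Delta$, which is false. So $x$ is a valid threshold. The total expected cost is $O(nm)$.

*Bisection.* Suppose a target value $z$ lies in $[\mu(a),\mu(b)]$. Make a pooled draw $Y$ from $(a,b]$, evaluate $\mu(Y)$, and replace an endpoint by $Y$ so that $z$ remains bracketed. This costs $O(d)$. Since $\mu(Y)$ is uniform on $[\mu(a),\mu(b)]$, with probability at least $1/2$ the new bracket is at most $3/4$ as long. Thus $O(\log(2+(\mu(b)-\mu(a))/\eta))$ expected steps give a point $Y$ with $|\mu(Y)-z|\le\eta$.

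Find the anchor with $z=k$ and $\eta=1$. Find the thresholds from the outside in, with $z=k\pm L_j\sigma$ and $\eta=\sigma$. The anchor and the outermost finite thresholds take $O(\log n)$ steps each. Every other threshold is bracketed by $x_0$ and $x_{\pm(j+1)}$, so it takes $O(\log L_{j+1})$ steps. These logarithms at least double with $j$ and are at most $\log n$. The total expected cost is $O(d\log n)$. $\square$

### 7.2 Continuous Problem

The first lemma is a version of the Poisson constructions in [9, 11].

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_n\ge0$ have a known sum $\Lambda$. Suppose that each $\lambda_i$ can be computed, and an index drawn with probabilities $\lambda_i/\Lambda$, in $O(1)$ time.*

*(a) In expected time $O(1+\Lambda^2)$ one can list a set containing each $i$ independently with probability $1-e^{-\lambda_i}$.*

*(b) Suppose also that, for each $i$, one can generate in $O(1)$ expected time a complex variable $E_i$ with mean $h_i-1$ and $1+|E_i|\le e^{\lambda_i}$. Then in expected time $O(1+\Lambda^2)$ one can generate a variable with mean $\prod_ih_i-1$ and modulus at most $e^\Lambda-1$.*

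*Proof.* The case $\Lambda=0$ is trivial. For (a), generate a Poisson$(\Lambda)$ count by sequential inversion, draw that many indices, and remove repetitions by pairwise comparison.

For (b), do the same with the count conditioned to be positive. Its second moment is still $O(1+\Lambda^2)$. A nonempty set $S$ now has probability $(e^\Lambda-1)^{-1}\prod_{i\in S}(e^{\lambda_i}-1)$. Generate independent $E_i$ for $i\in S$ and return
$$(e^\Lambda-1)\prod_{i\in S}\frac{E_i}{e^{\lambda_i}-1}.$$
Its modulus is at most $e^\Lambda-1$. Indices with $\lambda_i=0$ have $h_i=1$, so its mean is $\sum_{S\ne\emptyset}\prod_{i\in S}(h_i-1)=\prod_ih_i-1$. $\square$

#### 7.2.1 Outer Buckets

**Proof of Theorem 5.1.** Given the labels, the inside variables are independent with their conditional laws on $B$. The acceptance probability $e^{-\tau R}$ cancels the factor $e^{\tau R}$ in $\mathbb Q$. This proves (1).

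At level 0 we have $R=0$ and $w_B=1$. At level $j\ge1$, let $x$ be the endpoint of $B$ nearer the anchor. Then $\mathbb ER=-\sigma|u(x)|$. Also, $R-\mathbb ER$ is a sum of independent centered terms bounded by 1, with total variance $V(x)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then (4) and (5),
$$w_B\le\exp\big(-\tau\sigma|u(x)|+\tau^2V(x)\big)\le e^{8-|u(x)|/4}\le e^{8-L_j/8}.$$

It remains to draw the labels quickly. The factor $e^{\tau R}$ is a constant times a product over indices. So the labels remain independent under $\mathbb Q$, and their probabilities and $w_B$ can be computed in $O(d)$ time. Each label probability changes by a factor of at most $e^\tau<2$.

Give each index a *default* label of largest $\mathbb Q$-probability, and let $r_i\le2/3$ be the probability of a different label. Comparing with the label left when $F_i(a)\ge1/2$, and with the label right otherwise, gives
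$$r_i\le2\big[2F_i(a)(1-F_i(a))+F_i(B)\big].$$
Put $\lambda_i=-\log(1-r_i)\le2r_i$. Since $\sigma<L_{j+1}^4$ for an outer bucket, (4) and (5) give
$$\Lambda=O(V(a)+\mu(B))=O(\sigma^2L_{j+1})=O(L_{j+1}^9).$$

Store the default label counts and the list of laws whose default is inside. At most $6\mu(B)$ indices have that default, since each has $F_i(B)\ge1/6$. Use Lemma 1(a) to list the indices that depart from their defaults, draw their labels conditionally, and update the counts. Listing the inside indices, drawing their values and sorting them takes at most quadratic time in the number of indices involved. Hence $c_B=O(L_{j+1}^{18})$. $\square$

#### 7.2.2 The Unbiased Estimator

The next lemma evaluates an entire function at an unknown mean.

**Lemma 2.** *Suppose one can generate, in $O(1)$ time each, independent real variables with mean $\xi$ that lie within $r>0$ of a known number $c$. Then in $O(1)$ expected time one can generate complex variables $Z,W$ with $|Z-c|=2r$ and $|W|\le2$, such that $\mathbb E[Wf(Z)]=f(\xi)$ for every entire $f$.*

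*Proof.* Let $\omega$ be uniform on the unit circle, and independently let $\mathbb P(K=j)=2^{-j-1}$ for $j\ge0$. Generate $\xi_1,\dots,\xi_K$ and put
$$Z=c+2r\omega,\qquad W=2\prod_{j=1}^K\frac{\xi_j-c}{r\omega}.$$
Then $\mathbb E[W\mid\omega]=\sum_{j\ge0}\big(\frac{\xi-c}{2r\omega}\big)^j=\frac{Z-c}{Z-\xi}$. The claim is now Cauchy's integral formula. $\square$

Write $\mathbf i$ for the imaginary unit. Let
$$y(p,\zeta)=(1-p+pe^\zeta)e^{-p\zeta}$$
be the moment generating function of a centered Bernoulli variable. The strict inequality $\kappa<1/2$ below will let a Gaussian factor dominate our estimator on the whole contour.

**Lemma 3.** *There are absolute constants $\kappa\in(0,1/2)$, $\eta_0\in(0,1/2)$ and $C_0$ with the following property. If $p\in[0,1]$, $v=p(1-p)$, and $\zeta$ is within $\eta_0$ of the segment $[-\mathbf i\pi,\mathbf i\pi]$, then*
$$1+\big|y(p,\zeta)e^{-v\zeta^2/2}-1\big|\le\exp\big(v\min\{C_0|\zeta|^3,\ \kappa|\zeta|^2\}\big).$$

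*Proof.* Put $h=y(p,\zeta)e^{-v\zeta^2/2}$. The function $h-1$ is entire in $(p,\zeta)$. It vanishes at $p=0$ and at $p=1$, and it vanishes to third order at $\zeta=0$. So $h-1=v\zeta^3G(p,\zeta)$ with $G$ entire. This gives the cubic bound. It also shows that
$$\Psi(p,\zeta)=\frac{\log(1+|h-1|)}{v|\zeta|^2}$$
extends continuously to $[0,1]\times\mathbb C$. By compactness and conjugation, it suffices to bound $\Psi$ by a constant less than $1/2$ for $0<p<1$ and $\zeta=2\mathbf i\alpha$ with $0<\alpha\le\pi/2$.

Put $q=1-p$, $b=2v\alpha^2\le\pi^2/8$, $\varphi=y(p,2\mathbf i\alpha)$ and $S(z)=(\sin z/z)^2$. Direct calculation gives
$$1-|\varphi|^2=2bS(\alpha),\qquad1-\operatorname{Re}\varphi=b\,[pS(p\alpha)+qS(q\alpha)].\tag{9}$$
We have $S(z)=\int_0^12(1-s)\cos(2sz)\,ds$. Since sine is concave on $[0,\pi]$, Jensen's inequality gives, for $0\le z\le\pi/2$,
$$-S'(z)=\int_0^14s(1-s)\sin(2sz)\,ds\le\tfrac23\sin z.$$
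Integrate over $[p\alpha,\alpha]$ and $[q\alpha,\alpha]$, and use concavity again:
$$pS(p\alpha)+qS(q\alpha)-S(\alpha)\le\tfrac23v\alpha\Big[\sin\tfrac{(1+p)\alpha}2+\sin\tfrac{(1+q)\alpha}2\Big]\le\tfrac43v\alpha\sin\tfrac{3\alpha}4.$$
The ratio of the last expression to $bS(\alpha)=2v\sin^2\alpha$ is
$$\frac23\cdot\frac{\alpha}{\sin\alpha}\cdot\frac{\sin(3\alpha/4)}{\sin\alpha}.$$
Both fractions involving $\alpha$ increase on $(0,\pi/2]$, the second because $z\cot z$ decreases. So the ratio is at most $\frac\pi3\sin\frac{3\pi}8<0.97$. With (9), this gives
$$\begin{aligned}(1-e^{-b})^2-|\varphi-e^{-b}|^2&=1-|\varphi|^2-2e^{-b}(1-\operatorname{Re}\varphi)\\&\ge2bS(\alpha)e^{-b}(e^b-1-0.97b)\ \ge\ c_0b^2,\end{aligned}$$
where $c_0=0.06\,(4/\pi^2)e^{-\pi^2/8}$.

In particular $|\varphi-e^{-b}|\le1-e^{-b}\le b$. Factoring the difference of squares therefore gives
$$e^{-b}+|\varphi-e^{-b}|\le1-c_0b/2\le e^{-c_0b/2}.$$
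Since $h=e^b\varphi$, we obtain $1+|h-1|\le e^{(1-c_0/2)b}$. As $v|\zeta|^2=2b$, this says $\Psi\le1/2-c_0/4$. $\square$

We also use a simple estimate of $u$. If $x\in(a,b]$ and $Y$ is a pooled draw from $(a,b]$, then
$$\hat u=u(a)+(u(b)-u(a))1_{Y\le x}\tag{10}$$
has mean $u(x)$ and takes only the values $u(a)$ and $u(b)$.

**Proof of Theorem 5.2.** Write $\mathcal C=(a,b]$ and $u=u(x)$. Put
$$p_i=F_i(x),\qquad\bar p_i=F_i(x_0),\qquad v_i=\bar p_i(1-\bar p_i),\qquad\delta_i=F_i(\mathcal C).$$
Then $1+\sum_iv_i=\sigma^2$ and $\sum_i\delta_i\le4\sigma^{5/4}$. The preparation consists of storing $\bar p_i$, $F_i(a)$ and $\delta_i$ for each law, with alias tables and totals for $(v_i)$ and $(\delta_i)$.

*Step 1: an exact integral.* Define
$$h_i(p,\zeta)=y(p,\zeta)e^{-v_i\zeta^2/2}\quad(i\ne I),\qquad h_I(p,\zeta)=e^{(1-p)\zeta-(1+v_I)\zeta^2/2},$$
and put $H(\zeta)=\prod_{i=1}^nh_i(p_i,\zeta)$. The count $N'=1+\sum_{i\ne I}1_{X_i\le x}$ satisfies
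$$\mathbb Ee^{\zeta(N'-k)}=e^{\sigma u\zeta+\sigma^2\zeta^2/2}H(\zeta).$$
Since $N'$ is an integer, the average of the left side over $\zeta=(-u+\mathbf it)/\sigma$, $|t|\le\pi\sigma$, is $g_I(x)$. On this segment the exponent on the right is $-(u^2+t^2)/2$. Therefore
$$\rho_I(x)=\int_{-\pi\sigma}^{\pi\sigma}\phi(t)\,H\Big(\frac{-u+\mathbf it}\sigma\Big)\,dt.\tag{11}$$

*Step 2: estimating $H(\zeta)-1$.* Fix $\zeta$ in the region of Lemma 3, so $|\zeta|\le4$. If $\delta_i>0$, let $Y$ have law $F_i$ conditioned on $\mathcal C$. Then $F_i(a)+\delta_i1_{Y\le x}$ has mean $p_i$ and lies within $\delta_i$ of $\bar p_i$. Apply Lemma 2 with $c=\bar p_i$ and $r=\delta_i$ to obtain $(Z_i,W_i)$, and put
$$E_i=h_i(\bar p_i,\zeta)-1+W_i\big[h_i(Z_i,\zeta)-h_i(\bar p_i,\zeta)\big].$$
If $\delta_i=0$, then $p_i=\bar p_i$ and we omit the last term. In both cases $\mathbb EE_i=h_i(p_i,\zeta)-1$.

The entire function $\partial_py$ vanishes to second order at $\zeta=0$, and $h_I(p,0)=1$. So for complex $|p|\le3$ and $|\zeta|\le4$ we have $|\partial_ph_i|=O(|\zeta|^2)$ when $i\ne I$, and $|h_I-1|=O(|\zeta|)$. Since $|Z_i-\bar p_i|=2\delta_i$, there is an absolute constant $C_1$ with
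$$|E_i|\le|h_i(\bar p_i,\zeta)-1|+C_1\delta_i|\zeta|^2\quad(i\ne I),\qquad|E_I|\le C_1|\zeta|.$$
Lemma 3 now gives $1+|E_i|\le e^{\lambda_i}$, where
$$\lambda_i=v_i\min\{C_0|\zeta|^3,\kappa|\zeta|^2\}+C_1\delta_i|\zeta|^2+C_1|\zeta|1_{i=I}.$$
These weights combine the two stored tables and a point mass. So their sum $\Lambda$ can be computed, and an index drawn, in $O(1)$ time. Lemma 1(b) supplies a variable $P(\zeta)$ with mean $H(\zeta)-1$, modulus at most $e^\Lambda-1$, and expected cost $O(1+\Lambda^2)$.

*Step 3: estimating the integral.* Put $\varepsilon=1/2-\kappa$, and draw a normal variable $T$ with mean 0 and variance $1/\varepsilon$. Independently, apply Lemma 2 to $-\hat u$, using (10) on $\mathcal C$, with $c=0$ and $r=2\sigma^{1/4}$. This gives $(Z,W)$ with $|Z|=4\sigma^{1/4}$. Using fresh randomness for $P$, put
$$D=\begin{cases}W\,P\big((Z+\mathbf iT)/\sigma\big)&\text{if }|T|\le\pi\sigma,\\-1&\text{otherwise},\end{cases}\qquad\hat\rho=1+\varepsilon^{-1/2}e^{-(1-\varepsilon)T^2/2}\operatorname{Re}D.$$
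Step 2 applies once $4\sigma^{-3/4}\le\eta_0$. For $|t|\le\pi\sigma$, Lemma 2 gives $\mathbb E[D\mid T=t]=H((-u+\mathbf it)/\sigma)-1$. The coefficient of $\operatorname{Re}D$ is the ratio of $\phi$ to the density of $T$. By (11), $\mathbb E\hat\rho=\rho_I(x)$.

*Step 4: range and cost.* Put $Q=|T|+4\sigma^{1/4}$. When $|T|\le\pi\sigma$, we have $|D|\le2(e^\Lambda-1)$ and
$$\Lambda\le\min\{C_0Q^3/\sigma,\ \kappa Q^2\}+4C_1\sigma^{-3/4}Q^2+C_1Q/\sigma.$$
There are three cases, and the bounds in each hold for every outcome.

- If $|T|\le\sigma^{0.3}$, then $Q\le5\sigma^{0.3}$. So $\Lambda=O(\sigma^{-0.1})$ and $|\hat\rho-1|=O(\sigma^{-0.1})$.
- If $\sigma^{0.3}<|T|\le\pi\sigma$, then $Q\le(1+4\sigma^{-0.05})|T|$. So $\Lambda\le(\kappa+\varepsilon/4)T^2$ for large $\sigma$. Since $(1-\varepsilon)/2=\kappa+\varepsilon/2$, we get $|\hat\rho-1|\le2\varepsilon^{-1/2}e^{-\varepsilon\sigma^{0.6}/4}$.
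- If $|T|>\pi\sigma$, then $|\hat\rho-1|\le\varepsilon^{-1/2}e^{-\pi^2\sigma^2/4}$.

All three bounds tend to 0 as $\sigma\to\infty$, with absolute constants. Fix $L_*$ so that for $\sigma\ge L_*^4$ the requirements on $\sigma$ above hold and all three bounds are at most 1. Then $\hat\rho\in[0,2]$ always. Finally, $\Lambda=O(1+T^2)$ whenever $P$ is generated, so the expected cost is $O(1+\mathbb ET^4)=O(1)$. $\square$

#### 7.2.3 Core Buckets

**Proof of Theorem 5.3.** Put $\gamma=\max\{u(a)^2,u(b)^2\}>\beta$. For independent copies $\hat u,\hat u'$ of (10) on $B$, the product $\hat u\hat u'$ lies in $[\beta,\gamma]$ and has mean $u(x)^2$.

To perform step 2 of Algorithm 3, run a Poisson number of tests, with mean $(\gamma-\beta)/2$. Each test uses a fresh pair and rejects with probability $(\hat u\hat u'-\beta)/(\gamma-\beta)$. The number of rejections is Poisson with mean $(u(x)^2-\beta)/2$. We continue if there are none, which has the required probability. By (5) and Theorem 5.2, the whole trial costs $O(L_{j+1}^2)$ in expectation.

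The probability of returning a point of $A$ is
$$\frac1{\mu(B)}\sum_I\int_{A\cap B}e^{-(u(x)^2-\beta)/2}\,\frac{\rho_I(x)}2\,dF_I(x).$$
Multiplying by $w_B$ and using (7) gives (1). Finally, (5) gives $\mu(B)/\sigma\le4L_{j+1}$, with $\beta\ge-4L_1^2$ at level 0 and $\beta\ge L_j^2/4$ at level $j\ge1$. The weight bounds follow. $\square$

### 7.3 Lower Bound

**Proof of the lower bound in Theorem 3.2.** By reflection, assume $n'=n-k+1\ge n/2$. Make $k-1$ variables uniform on $[-1,0]$. The other $n'$ variables, indexed by $[n']$, will be positive, so $X_{(k,n)}$ is their minimum. We bound the expected cost on a random input, which also bounds the worst case from below. For $j\ge1$ and $i\in[n']$, define the *slot*
$$S_{j,i}=\Big(j+\frac{i-1}{2n'},\ j+\frac i{2n'}\Big].$$

*The terms $M$ and $n$.* Writing the output takes $\Omega(M)$ time. Next, choose one index $i$ uniformly, make $X_i$ uniform on $S_{1,i}$, and make the other positive variables uniform on $[2,3]$. The first output must identify $i$ with probability at least $3/4$.

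The probability of identifying $i$ while making at most $n'/4$ oracle calls is at most $1/4+1/n'$. If the expected number of calls were at most $n'/16$, Markov's inequality would bound the overall success probability by $1/2+1/n'$. This is less than $3/4$ for $n'>4$. So the cost is $\Omega(n)$.

*The hard family.* Put $t=\lceil n/M\rceil$ and $A_1=0$, and define
$$D_j=30t\,e^{A_j},\qquad A_{j+1}=A_j+D_j.$$
Let $J$ be the number of indices $j$ with $D_j\le n'/40$. Since $D_1=30t$ and $D_{j+1}=D_je^{D_j}\le\exp(\exp D_j)$,
$$J\ge\tfrac12(\log^*n-\log^*t)-O(1).\tag{12}$$

For $j\le J$, mark each slot $S_{j,i}$ independently with probability $1/D_j$. Define the continuous cumulative hazard $-\log(1-F_i)$ as follows.

- It is 0 on $(-\infty,1]$.
- For $j\le J$, it rises by $D_j/n'$ across $[j,j+1]$. The whole rise is linear on $S_{j,i}$ if that slot is marked, and linear on $(j+\frac12,j+1]$ otherwise.
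- It has slope 1 beyond $J+1$.

The values of $F_i$ at integers do not depend on the marks. So a CDF, density or inverse-CDF query can be answered by reading at most one mark, whose location is determined by the query. A truncated draw can be simulated from two CDF values and one inverse-CDF value, hence from at most three marks. It therefore suffices to bound the number of marks that an algorithm reads.

*Correct samples reveal many marks.* Fix $j\le J$ and put $\nu=n'/D_j\ge40$. By Chebyshev's inequality, with probability at least $0.9$ the number of marked slots in $[j,j+1]$ is between $\nu/2$ and $3\nu/2$. In that case, a true sample of the minimum lands in any given one of these marked slots with probability at least
$$e^{-A_j-3/2}\big(1-e^{-D_j/n'}\big)\ge\frac{e^{-A_j-3/2}D_j}{2n'}\ge\frac{3t}{n'}\ge\frac3M.$$
So all $M$ samples miss that slot with probability at most $e^{-3}$. By Markov's inequality, they miss more than half of these marked slots with probability at most $2e^{-3}<0.1$. They never land in an unmarked slot.

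Let $\mathcal G_j$ be the event that the outputs meet at least $\nu/4$ slots in $[j,j+1]$, and that every slot they meet there is marked. We have shown that $\mathcal G_j$ has probability at least $0.8$ for true samples. For the algorithm's outputs it therefore has probability at least $0.55$.

*Finding those marks is expensive.* Given everything the algorithm has seen, the unread marks keep their original distribution. If its outputs meet an unread slot in $[j,j+1]$, the first such slot is marked with probability $1/D_j\le1/30$. So with probability at least $0.55-1/30>1/2$, the algorithm has read at least $\nu/4$ marked slots in $[j,j+1]$.

Let $Q_j$ be the number of distinct slots it reads there. Each newly read slot is marked with conditional probability $1/D_j$, so the expected number of marked slots read is $\mathbb E(Q_j)/D_j$. Hence
$$\mathbb E(Q_j)\ge D_j\nu/8=n'/8.$$
Summing over $j\le J$ gives at least $Jn'/24$ oracle calls in expectation. Combining this with (12) and the bounds $\Omega(M)$ and $\Omega(n)$ proves the theorem. $\square$

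### 7.4 Closing Remarks

Our constants, in particular $L_*$, are very large. The results determine the asymptotic cost on a real RAM with unit-cost truncated draws, and we make no claim about practical speed or bit complexity. The lower bound uses heterogeneous laws, so it leaves open the optimal preprocessing time when $d$ is much smaller than $n$. The case of dependent variables, raised in [1], is not addressed here.
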